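# On the logarithmic worst case of the projected gradient method for convex objectives that are smooth in the interior of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem proved that the projected gradient method with an Armijo search converges on every solvable convex problem with a continuously differentiable objective. We study how much differentiability can be given up, and at what price. If the search runs along the feasible direction and keeps the iterates in the interior of the feasible set, convergence holds for every closed convex objective that is differentiable in the interior. For the search along the projection arc, a single point of nondifferentiability, placed at a vertex, can cause failure. If the search along the feasible direction starts from $1/2$ and the Hessian is bounded by a power of the reciprocal distance to the boundary, the error after $k$ iterations is $o(1/\log k)$. Our main result is that this rate cannot be improved. The lower bound holds in $\mathbb R^3$, with a constant projection stepsize, already for the first power; every smaller power gives a polynomial rate. We also show that the method needs $\exp(c/\sqrt\varepsilon)$ iterations, from suitable starting points on a fixed segment, to minimize $\sqrt{u^2+w^2}+v^4$ over a half-space with accuracy $\varepsilon$.

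## 1 Introduction

### 1.1 The problem

We consider the problem

$$\min f(x) \tag{1}$$
$$\text{s.t. } x\in C, \tag{2}$$

where $C\subset\mathbb R^n$ is closed and convex and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Passing to the affine hull of $C$ if necessary, we assume that $C$ has nonempty interior. We assume throughout that (1)–(2) has solutions, and denote its optimal value by $f^*$.

Iusem [5] proved that, when $f$ is continuously differentiable on $\mathbb R^n$, the whole sequence generated by the projected gradient method with an Armijo search converges to a solution. Many common objectives, such as entropies, relative entropies and quadratic-over-linear functions, are smooth inside $C$ but have boundary points where they are finite and not differentiable. Monotonicity of the function values does not keep the iterates away from such points, and descent methods are known to jam at points of nondifferentiability [2, 12].

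We show that one of the two searches studied in [5] is immune to singularities on the boundary, while the other is not. We then find the exact worst-case rate of the first one under a polynomial bound on the Hessian. This rate turns out to be logarithmic.

### 1.2 The projected gradient method

Let $D\subset C$ be a nonempty set such that $f$ is differentiable at each point of $D$, and let $P_C$ be the orthogonal projection onto $C$.

**Initialization:** Take $x^0\in D$.

**Iterative step:** Given $x^k$ and $\beta_k>0$, put

$$z^k=P_C(x^k-\beta_k\nabla f(x^k)),\qquad d^k=z^k-x^k,\qquad \delta_k=-\langle\nabla f(x^k),d^k\rangle. \tag{3}$$

Stop if $d^k=0$. Otherwise set

$$x^{k+1}=x^k+\gamma_kd^k. \tag{4}$$

We label the stepsize strategies as in [5]. In the first two, $\sigma\in(0,1)$ is fixed.

**i) Search along the feasible direction.** The $\beta_k$ lie in an interval $[\tilde\beta,\hat\beta]\subset(0,\infty)$, and $\bar\gamma\in\{1,1/2\}$ is fixed. The stepsize $\gamma_k$ is the largest $\gamma\in\{\bar\gamma,\bar\gamma/2,\bar\gamma/4,\dots\}$ such that $x^k+\gamma d^k\in D$ and

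$$f(x^k+\gamma d^k)\le f(x^k)-\sigma\gamma\delta_k. \tag{5}$$

For $D=C$ and $\bar\gamma=1$ this is exactly the method of [5].

**ii) Search along the projection arc.** Here $\gamma_k=1$, and $\beta_k$ is the largest element of $\{\bar\beta,\bar\beta/2,\bar\beta/4,\dots\}$ for which $z^k\in D$ and

$$f(z^k)\le f(x^k)-\sigma\delta_k. \tag{6}$$

**iii) Exogenous stepsizes.** Here $\gamma_k=1$ and $\beta_k=\alpha_k/\|\nabla f(x^k)\|$, where $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Subgradients may replace gradients [1]. We use this option only for comparison.

We write

$$\Delta_k=f(x^k)-f^*,\qquad T_k=\sum_{j<k}\gamma_j .$$

### 1.3 Earlier work and the results of this paper

The theorems of [5] have been extended to composite problems in Hilbert spaces by Bello Cruz and Nghia [3] and by Salzo [9]. Their basic assumptions include differentiability at all feasible points, and Salzo obtains $\Delta_k=o(1/k)$ when the gradient is Lipschitz continuous on weakly compact feasible sets.

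Salzo also allows $f$ to be infinite on part of $C$, by adding a backtracking loop that returns to the domain of $f$. Our test for membership in $D$ is of this kind. His extension requires coercivity-type conditions, which separate the level sets from the points of nondifferentiability. Sato [10] treats option (ii) for objectives that blow up at the boundary of an open domain. Yagishita and Ito [13] assume differentiability at every feasible point of finite value. Li and Cevher [7] study a different algorithm, the exponentiated gradient method, under differentiability in the interior only, and prove optimality when there is an interior cluster point. We know of no published convergence theorem for option (i) that makes no assumption on the boundary behavior of the closed convex function $f$.

Our hypothesis on $D$ is

$$(1-t)x+ty\in D\quad\text{for all }x\in D,\ y\in C,\ t\in[0,1). \tag{7}$$

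This says that $C\setminus D$ is a union of faces of $C$. It holds, for instance, for $D=C$, for $D=\operatorname{int}C$, and when $D$ is $C$ with an extreme point removed. We prove the following.

- Under (7), option (i) converges to a solution (Theorem 1). When $D$ is relatively open in $C$ and $\sigma>1/2$, condition (7) is also necessary for this to hold for all $f$ (Proposition 3).
- Let $D=\operatorname{int}C$ and $\bar\gamma=1/2$. If the Hessian grows at most like the power $-p$ of the distance to the boundary, then $\Delta_k=o(1/\log k)$. If $p<1$, then $\Delta_k=O(k^{p-1})$ (Theorem 2).
- For $p=1$, constant $\beta_k$ and any $\sigma$, logarithmic behavior occurs on an elementary problem, with a starting point that depends on the number of iterations (Theorem 3). The bound $o(1/\log k)$ is optimal even for a fixed function and a fixed starting point (Theorem 4).
- Theorem 1 is false for option (ii), even if $C\setminus D$ is a single point (Theorem 5).

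Our examples build on the zigzagging mechanism of Wolfe [12] and of Asl and Overton [2]. The role of binary expansions in line searches on $|u|$ appears in Lewis and Overton [6]. Sharpness along subsequences, in the sense of Theorem 4, was studied for gradient flows by Siegel and Wojtowytsch [11].

## 2 Preliminaries

The material of this section is known, apart from the presence of the set $D$. The first result is the quasi-Fejér convergence theorem, in the form of [5, Proposition 1].

**Proposition 1.** *Let $S\subset\mathbb R^n$ be nonempty. Suppose that $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\epsilon_k$ for all $y\in S$ and all $k$, where $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $\{x^k\}$ is bounded. If one of its cluster points lies in $S$, the sequence converges to that point.*

We use three further facts.

- The gradient of a proper convex function is continuous relative to the set of points where it exists [8, Theorem 25.5].
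- By convexity, the numbers $\gamma\ge0$ satisfying (5) form an interval containing $0$. Hence, if a step violates (5), so does every longer step.
- Dividing $f$ by $\beta$ and multiplying the $\beta_k$ by $\beta$ leaves the iterates unchanged. An example with $\beta_k\equiv1$ therefore yields one for any constant $\beta_k$.

The next proposition contains the estimates of [5, Section 3], retaining a term that is discarded there.

**Proposition 2.** *Under (7), option (i) is well defined, and $d^k=0$ if and only if $x^k$ is a solution. For each solution $x^*$,*

$$\|d^k\|^2\le\beta_k\delta_k,\qquad \langle d^k,x^k-x^*\rangle\le\beta_k(\delta_k-\Delta_k)-\|d^k\|^2, \tag{8}$$

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\frac{2\hat\beta}{\sigma}(\Delta_k-\Delta_{k+1})-2\tilde\beta\gamma_k\Delta_k. \tag{9}$$

*Moreover, $\{x^k\}$ is bounded, $\{\Delta_k\}$ is nonincreasing, and*

$$\sum_k\gamma_k\Delta_k<\infty,\qquad\sum_k\gamma_k\|d^k\|^2<\infty. \tag{10}$$

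**Proof.** The equation $d^k=0$ is the usual optimality condition. The characterization of the projection gives

$$\langle d^k+\beta_k\nabla f(x^k),\,y-x^k-d^k\rangle\ge0\qquad(y\in C).$$

Taking $y=x^k$ gives the first inequality in (8). Taking $y=x^*$ and using $\langle\nabla f(x^k),x^k-x^*\rangle\ge\Delta_k$ gives the second.

If $d^k\ne0$, then $\delta_k>0$, so (5) holds for all small $\gamma$. By (7), $x^k+\gamma d^k\in D$ for $\gamma<1$. Thus the search terminates. From (8) and $\gamma_k\le1$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+2\beta_k\gamma_k(\delta_k-\Delta_k).$$

Since $\sigma\gamma_k\delta_k\le\Delta_k-\Delta_{k+1}$ by (5), we obtain (9). The remaining claims follow by summation. ∎

## 3 Convergence without smoothness on the boundary

If the $\gamma_k$ are not summable, (10) yields optimality with no further use of smoothness. If they are summable, the iterates retain a positive weight on an earlier iterate, and this keeps their limit in $D$.

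**Theorem 1.** *Assume that (1)–(2) has solutions, that $f$ is differentiable at each point of $D$, and that (7) holds. Then option (i) either stops at a solution, or generates a sequence that converges to a solution and satisfies $\Delta_k\to0$.*

**Proof.** By Proposition 2 we may assume that the sequence is infinite.

Suppose first that $\sum\gamma_k=\infty$. By (10) and monotonicity, $\Delta_k\to0$. The bounded sequence $\{x^k\}$ has a cluster point, which is a solution by lower semicontinuity. The conclusion follows from (9) and Proposition 1.

Suppose now that $\sum\gamma_k<\infty$. By (10) and the Cauchy–Schwarz inequality, $\sum\gamma_k\|d^k\|<\infty$, so $x^k$ converges to some $\bar x$. Choose $K$ with $\gamma_k\le1/2$ for $k\ge K$. By induction on (4), for $k>K$,

$$x^k=\lambda_kx^K+(1-\lambda_k)y^k,\qquad y^k\in C,\qquad\lambda_k=\prod_{j=K}^{k-1}(1-\gamma_j).$$

Summability gives $\lambda_k\to\lambda\in(0,1)$. Therefore $y^k$ converges to some $y\in C$, and $\bar x=\lambda x^K+(1-\lambda)y$ belongs to $D$ by (7). In particular $f(x^k)\to f(\bar x)$.

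Assume that $\bar x$ is not a solution. Along a subsequence, $\beta_k\to\beta>0$. Along the same subsequence,

$$d^k\to\bar d=P_C(\bar x-\beta\nabla f(\bar x))-\bar x\neq0,$$

and $\delta_k\to\bar\delta$, where $\bar\delta>0$ by (8). For large $k$, the step $2\gamma_k<1$ was tried and rejected. It leads to a point of $D$, so it violates (5). Convexity then gives

$$\langle\nabla f(x^k+2\gamma_kd^k),d^k\rangle>-\sigma\delta_k.$$

Passing to the limit, we get $-\bar\delta\ge-\sigma\bar\delta$, which is impossible. ∎

Condition (7) cannot be weakened within the class of relatively open sets.

**Proposition 3.** *Let $D$ be relatively open in $C$ and violate (7). Let $\sigma>1/2$ and $\beta_k\equiv1$. Then there are a finite, coercive convex function $f$, differentiable except at one point of $C\setminus D$, and a point $x^0\in D$, for which option (i) converges to a point that is not a solution.*

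**Proof.** Take $x,y$ violating (7), and let $\bar x$ be the first point outside $D$ on the segment from $x$ to $y$. Then $\bar x\ne x,y$. Put

$$\xi=\frac{y-x}{\|y-x\|},\qquad h=\min\{1,\|x-\bar x\|,\|y-\bar x\|\}.$$

Choose a power of two $\theta\le1/4$ with $1+\theta<2\sigma(1-\theta)$. With $t_+=\max\{t,0\}$, define

$$f(\bar x+z)=\frac h2\big[(1-\theta)\|z\|-(1+\theta)\langle\xi,z\rangle\big]+(\|z\|-1)_+^2 .$$

Then $f(\bar x+t\xi)$ equals $-ht$ on $[-1,0]$ and $-h\theta t$ on $[0,1]$. Hence $\bar x$ is not a solution.

Let $x^k=\bar x-t_k\xi$, where $t_k=h\theta^{k+1}/(1-\theta)$. At $x^k$ we have $d^k=h\xi$. The step $\gamma=\theta^{k+1}$ leads to $x^{k+1}\in D$ and satisfies (5), because $f$ is affine between the two points. The double step decreases $f$ by at most $(1+\theta)ht_k$, whereas (5) requires a decrease of $2\sigma(1-\theta)ht_k$. So the method generates $\{x^k\}$, which converges to $\bar x$. ∎

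We turn to rates. Put $\rho(x)=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus C)\}$; this function is concave on $C$. We assume that $f$ is of class $C^2$ on $\operatorname{int}C$, and that for each ball $U$ there are $L>0$ and $p\ge0$ with

$$\|\nabla^2f(x)\|\le L\rho(x)^{-p}\qquad(x\in U\cap\operatorname{int}C). \tag{11}$$

Such a bound is automatic if $f$ and $C$ are also semialgebraic. Indeed, the supremum of $\|\nabla^2f\|$ over $U\cap\{\rho\ge t\}$ is then a finite semialgebraic function of small $t>0$, so it grows at most like a power of $1/t$.

**Theorem 2.** *Assume that (1)–(2) has solutions and that (11) holds. Let $\{x^k\}$ be an infinite sequence generated by option (i) with $D=\operatorname{int}C$ and $\bar\gamma=1/2$. Then*

*i) $\Delta_k=o(1/\log k)$;*

*ii) if (11) holds for all $U$ with the same $p<1$, then $\Delta_k=O(k^{p-1})$.*

**Proof.** Fix a ball $U$ containing all the points $x^k$ and $2x^{k+1}-x^k$. The symbols $c_i$ denote positive constants independent of $k$.

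i) We may assume $p>0$. Write $\rho_k=\rho(x^k)$. If $\gamma_k\le1/4$, then the step $2\gamma_k$ violates (5), and $\rho\ge\rho_k/2$ on the corresponding segment by concavity. Taylor's formula and (8) give

$$2(1-\sigma)\gamma_k\delta_k<2L(2/\rho_k)^p\gamma_k^2\hat\beta\delta_k .$$

Thus $\gamma_k\ge c_1\rho_k^p$ for all $k$. Concavity also gives $\rho_{k+1}\ge(1-\gamma_k)\rho_k\ge4^{-\gamma_k}\rho_k$. Hence $\gamma_k\ge c_24^{-pT_k}$, and

$$4^{pT_{k+1}}-4^{pT_k}\ge(p\log4)\,\gamma_k4^{pT_k}\ge c_3.$$

It follows that $T_k\ge\log(1+c_3k)/(p\log4)$.

For $j<k$ we have $(T_k-T_j)\Delta_k\le\sum_{i\ge j}\gamma_i\Delta_i$. Letting first $k$ and then $j$ tend to infinity, (10) gives $T_k\Delta_k\to0$. This proves (i).

ii) Put $\nu=1-p$. We first apply the classical argument of Hardy and Littlewood. Given distinct $x,y\in U\cap\operatorname{int}C$, let $t=\min\{1,\|x-y\|\}$. Integrate (11) along the polygonal path through

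$$x,\qquad(1-t)x+tx^0,\qquad(1-t)y+tx^0,\qquad y.$$

Since $\rho((1-s)z+sx^0)\ge s\rho_0$ for all $z\in C$ and $s\in[0,1]$, we obtain $\|\nabla f(x)-\nabla f(y)\|\le c_4\|x-y\|^\nu$.

If $\gamma_k\le1/4$, the rejection of $2\gamma_k$ now gives

$$(1-\sigma)\delta_k<c_4(2\gamma_k)^\nu(\hat\beta\delta_k)^{(1+\nu)/2}.$$

Thus $\gamma_k\delta_k\ge c_5\min\{\delta_k,\delta_k^{(1+\nu)/(2\nu)}\}$ for all $k$. By (8), $\Delta_k\le\delta_k+c_6\sqrt{\delta_k}$. As $\Delta_k$ is bounded, this implies $\delta_k\ge c_7\Delta_k^2$, and then

$$\Delta_k-\Delta_{k+1}\ge c_8\Delta_k^{1+1/\nu}.$$

By convexity of $t\mapsto t^{-1/\nu}$, we get $\Delta_{k+1}^{-1/\nu}-\Delta_k^{-1/\nu}\ge c_8/\nu$. This proves (ii). ∎

## 4 Lower bounds

In this section

$$x=(u,v,w)\in\mathbb R^3,\qquad C=\{w\ge0\},\qquad\beta_k\equiv1,$$

and $\sigma\in(0,1)$ and $\bar\gamma\in\{1,1/2\}$ are arbitrary. Both examples satisfy (11) with $p=1$.

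The two examples share one mechanism. The point $z^k$ lies on the boundary, so $w_k$ decays exponentially in $T_k$. Oscillations in $u$ force steps that are also exponentially small in $T_k$. Meanwhile, progress in $v$ requires $T_k$ to grow.

### 4.1 An elementary problem that takes exponential time

**Theorem 3.** *Let*

$$f(u,v,w)=\sqrt{u^2+w^2}+v^4$$

*and $D=\operatorname{int}C$. There is $c>0$, depending only on $\sigma$, with the following property. For every sufficiently large $K$ there is $u_0\in(0,1)$ such that option (i), with $\beta_k\equiv1$ and $x^0=(u_0,\sqrt{1-\sigma}/3,3/16)$, satisfies*

$$\Delta_K\ge\frac{c}{(\log K)^2}.$$

**Proof.** Here $f^*=0$. Consider a point with $w>0$, $r=\sqrt{u^2+w^2}\le1$ and $0<v\le v_0$. Put $s=u/r$ and $e=4v^3$. Since $w/r\ge w$, the projection in (3) has third coordinate zero. Hence

$$d=(-s,-e,-w),\qquad\delta=s^2+e^2+w^2/r.$$

The unit step leaves $D$, so only steps $\gamma\le1/2$ matter.

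Up to sign, the components of $(u-\gamma s,(1-\gamma)w)$ parallel and orthogonal to $(u,w)$ are

$$P=r-\gamma(s^2+w^2/r),\qquad Y=\gamma s\,(w/r)(1-r).$$

Thus (5) reads

$$B_1+B_2\le(1-\sigma)\gamma\delta,\qquad B_1=\sqrt{P^2+Y^2}-P,\qquad0\le B_2\le6v^2\gamma^2e^2, \tag{12}$$

where $B_2$ is the Taylor remainder of $v^4$.

We have $v_{k+1}=v_k(1-4\gamma_kv_k^2)$, and $(1-t)^{-2}\le1+3t$ on $[0,2/9]$. So, as long as $r_k\le1$, the sequence $v_k$ is positive and decreasing, and

$$v_k^{-2}\le v_0^{-2}+12T_k. \tag{13}$$

*Step 1: $m$ steps toward the boundary.* Fix a large integer $m$, and impose for the moment $\gamma_0=\dots=\gamma_{m-1}=1/2$ in the recursion with direction $(-s,-e,-w)$. Then $w_k=\frac3{16}2^{-k}$ and $v_{k+1}=v_k-2v_k^3$ do not depend on $u_0$. Note that $v_m\to0$ as $m\to\infty$. The ratios $q_k=u_k/w_k$ satisfy

$$q_{k+1}=(2-1/r_k)\,q_k.$$

They depend continuously on $u_0$ and vanish for $u_0=0$. We can therefore choose $u_0\in(0,1)$ so that $\max_{k\le m}|q_k|=e_m$. Since $e_m<1/4$, we have $r_k<1/5$ for $k\le m$. Consequently $|q_{k+1}|\ge3|q_k|$, and $|q_m|=e_m$.

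These $m$ steps satisfy (12). The angle between $(u_k,w_k)$ and $(u_{k+1},w_{k+1})$ is at most $2e_m$, and $r_{k+1}\le w_k$. Since $e_m^2\le(1-\sigma)/8$ and $r_k\le2w_k$,

$$B_1\le2e_m^2w_k\le\frac{1-\sigma}2\,\frac{w_k^2}{r_k},\qquad B_2\le\frac{1-\sigma}6\,e_k^2 .$$

So $x^0,\dots,x^m$ are iterates of the method.

*Step 2: exponentially many short steps.* Put $y_k=|s_k|/e_k$, and define

$$y_-=\frac{\sqrt{1-\sigma}}{12},\qquad M=3(1+y_-^{-2}),\qquad y_+=\frac{2M}{\sqrt\sigma},\qquad J=\Big\lfloor\frac{2^m}{6M}\Big\rfloor .$$

We have $y_m=w_m/r_m\in[1/2,1]\subset[y_-,y_+]$. We claim that, for large $m$,

$$\gamma_k\le M2^{-m}\quad\text{and}\quad y_{k+1}\in[y_-,y_+]\qquad(m\le k<m+J). \tag{14}$$

Assume (14) for the indices preceding $k$. The steps taken since iteration $m$ add up to at most $1/6$. Hence

$$\tfrac58\le2^{m+2}w_k\le\tfrac34,\qquad(v_0^{-2}+6m+2)^{-1/2}\le v_k\le v_m. \tag{15}$$

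Below, $o(1)$ refers to $m\to\infty$, uniformly over all points satisfying (15) and $y_k\in[y_-,y_+]$. For such points,

$$e_k=o(1),\qquad s_k=o(1),\qquad w_k=o(e_k^2),\qquad r_k=(1+o(1))w_k.$$

For a trial step $\gamma=\tau r_k$ with $0<\tau\le M$, we have $P=(1+o(1))r_k$ and $Y=(1+o(1))\gamma s_k=o(r_k)$. It follows that

$$B_1+B_2=(1+o(1))\,\frac{\gamma\tau s_k^2}2,\qquad\delta_k=(1+o(1))(s_k^2+e_k^2).$$

Test (12) becomes

$$(1+o(1))\,\tau\le\tau^*:=2(1-\sigma)(1+y_k^{-2}).$$

Since $\tau^*\le2M/3$, the value $\tau=M$ fails, and so do all larger values. Hence $\gamma_k\le Mr_k\le M2^{-m}$. Since $\gamma_k$ is accepted and $2\gamma_k$ is rejected, $\tau_k=\gamma_k/r_k$ satisfies

$$(\tfrac12-o(1))\tau^*\le\tau_k\le(1+o(1))\tau^*.$$

Moreover $u_{k+1}=(1-\tau_k)u_k$, while $r$ and $e$ change by factors $1+o(1)$. Therefore

$$y_{k+1}=(1+o(1))\,|1-\tau_k|\,y_k.$$

As $\gamma_k$ is a power of two, (15) places $\gamma_k/w_k$ in an interval $2^j[4/3,8/5]$ with $j\in\mathbb Z$. Thus $|1-\tau_k|\ge1/5-o(1)$.

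We now check the lower bound on $y_{k+1}$. If $y_k\le\sqrt{1-\sigma}/2$, then $\tau^*\ge8$, so $\tau_k\ge3$ and $y_{k+1}\ge y_k$. Otherwise,

$$y_{k+1}\ge(1/5-o(1))\sqrt{1-\sigma}/2\ge y_-.$$

For the upper bound, suppose first that $y_k\ge\sigma^{-1/2}$. Then $2(1-\sigma)\le\tau^*\le2(1-\sigma^2)$, so

$$|1-\tau_k|\le\max\{\sigma,1-2\sigma^2\}+o(1),$$

and $y_{k+1}\le y_k$. Otherwise $y_{k+1}\le2M\sigma^{-1/2}=y_+$. This proves (14).

Finally, given $K$, take $m=\lceil\log_2(6MK)\rceil$. Then $K\le J$, so $T_K\le m/2+1/6$. By (13),

$$\Delta_K\ge v_K^4\ge(v_0^{-2}+6m+2)^{-2}. \qquad ∎$$

### 4.2 Optimality of the rate $o(1/\log k)$

In the next theorem the starting point is fixed. The objective is continuously differentiable on the whole space, so the result also applies to the method of [5] with no modification.

**Theorem 4.** *Let $\sigma\in(0,1)$, and let $\{\varepsilon_k\}$ be any positive sequence tending to zero. There is a convex, Lipschitz, continuously differentiable function $f:\mathbb R^3\to\mathbb R$ that attains its minimum on $C$, is of class $C^\infty$ on $\operatorname{int}C$, and satisfies $\|\nabla^2f(u,v,w)\|\le L/w$ there, with the following property.*

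*For some $x^0\in\operatorname{int}C$, option (i) with $\beta_k\equiv1$, and with either $D=C$ or $D=\operatorname{int}C$, satisfies*

$$\limsup_{k\to\infty}\frac{\Delta_k\log k}{\varepsilon_k}=\infty. \tag{16}$$

*In addition, for some $c>0$ and all large $k$,*

$$\Delta_k\ge\frac c{\log k\,(\log\log k)^3}. \tag{17}$$

**Proof.** *Step 1: a piecewise linear model.* Set

$$\kappa=\sqrt{\frac{\sigma+2/5}{1-\sigma}},\qquad\mu=\frac{(1-\sigma)\kappa}{40}.$$

Then

$$\mu\le\kappa/40,\qquad\mu\le0.0175<1/48,\qquad\mu\kappa\le0.035. \tag{18}$$

Let $\Lambda_m\ge3$, $m\ge1$, be integers with $\sum2^{-m}\Lambda_m<\infty$. They will be chosen in Step 6. Let $h_1\le1/8$ be a power of two, and define

$$h_{m+1}=2^{-\Lambda_m}h_m,\qquad V_m=\kappa\sum_{j\ge m}2^{-j}\Lambda_j,\qquad b_m=V_{m+1}+2\mu h_m .$$

Since $h_m\le8^{-m}$, we have

$$h_{m-1}\le2^{-m-1},\qquad V_m-V_{m+1}=\kappa2^{-m}\Lambda_m\ge6\kappa h_{m-1}\qquad(m\ge2). \tag{19}$$

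The model is $f_0(u,v,w)=G(u)+\Phi(v)+w$, where

$$G(u)=\sum_{m\ge1}2^{-m}(|u|-h_m)_+,\qquad\Phi(v)=\kappa\sum_{m\ge1}2^{-m-1}(v-b_m)_+ .$$

With $h_0=b_0=\infty$, the slope of $G$ on $(h_{m+1},h_m)$ is $2^{-m}$ for $m\geq 0$. The slope of $\Phi$ on $(b_m,b_{m-1})$ is $\kappa2^{-m}$ for $m\geq 1$.

*Step 2: smoothing.* Let $\chi$ be an even $C^\infty$ probability density supported in $[-1,1]$, and put

$$H(t,w,\eta)=\int\big(t+\xi\sqrt{w^2+\eta^2}\big)_+\,\chi(\xi)\,d\xi .$$

The integral $\int(t+\xi r)_+\chi(\xi)\,d\xi$ is convex in $(t,r)$ and even in $r$, hence nondecreasing in $r\ge0$. So $H$ is convex. By Jensen's inequality $H\ge t_+$, and equality holds when $|t|\ge\sqrt{w^2+\eta^2}$.

The function $H$ is positively homogeneous of degree one and of class $C^\infty$ off the origin. Its derivatives of order $j\geq 1$ are therefore bounded by a constant times $\|(t,w,\eta)\|^{1-j}$. Define

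$$f=w+\sum_{m\ge1}2^{-m}\Big[H(u-h_m,w,\mu h_m)+H(-u-h_m,w,\mu h_m)+\frac\kappa2H(v-b_m,w,\mu h_m)\Big].$$

Each term is smooth and convex, and the series of gradients converges uniformly. Thus $f$ is convex, Lipschitz and continuously differentiable. The derivative bounds show that $f$ is of class $C^\infty$ for $w>0$, with $\|\nabla^2f\|\le L/w$. Finally, $f\ge f_0\ge0$ on $C$ and $f(0)=0$, so $f^*=0$.

*Step 3: points unaffected by the smoothing.* Call $(u,v,w)$ *$m$-regular* if

- (a) $3|u|\in\{2^j:j\in\mathbb Z\}$ and $|u|\ge h_m/6$;
- (b) $v\in V_{m+1}+(\kappa h_m/2)\mathbb Z$ and $V_{m+1}-\kappa h_m/2\le v\le V_m$;
- (c) $0<w\le\mu h_m$.

We claim that $f=f_0$ near every $m$-regular point. Fix $j\ge1$ and put $\bar h=\max\{h_j,h_m\}$. Since $h_j$ is a power of two, (a) gives

$$\big||u|-h_j\big|\ge\tfrac14\max\{|u|,h_j\}\ge\bar h/24\ge2\mu\bar h .$$

We also have $|v-b_j|\ge2\mu\bar h$. For $j<m$ this follows from $v\le V_{j+1}$. For $j=m$ it follows from the lattice condition in (b) and $\mu\le\kappa/40$. For $j>m$, (19) gives $v-b_j\ge5\kappa h_m$. Since $\sqrt{w^2+\mu^2h_j^2}<2\mu\bar h$, the claim follows.

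*Step 4: the Armijo test.* At an $m$-regular point put $s=|G'(u)|$ and $e=\Phi'(v)$. Then

$$d=(-s\operatorname{sign}u,\,-e,\,-w),\qquad\delta=s^2+e^2+w.$$

We describe a trial step by its displacement $t=\gamma s$ in the variable $u$. Since $s$ is a power of two, so is $t$. For $f_0$, inequality (5) is equivalent to

$$A(t)+E(t)\le X, \tag{20}$$

where

$$A(t)=\frac{G(|u|-t)-G(u)}{ts},\qquad E(t)=\frac{\Phi(v-\gamma e)-\Phi(v)+\gamma e^2}{ts}\ge0,\qquad X=(1-\sigma)\frac{e^2+w}{s^2}-\sigma .$$

Because $f\ge f_0$, a step that violates (20) is rejected. If the trial point is $m$-regular, then (20) is equivalent to (5). Note also that $s\ge2^{-m}$, so $w/s^2\le\mu h_m4^m<0.01$.

*Step 5: the iterates.* Take $x^0=(2h_1/3,V_1,\mu h_1)$, which is $1$-regular. By *stage $m$* we mean the iterations with $b_m<v_k\le V_m$. During this stage $e=\kappa2^{-m}$.

We show by induction that stage $m$ is finite and consists of $m$-regular points, and that for $m\ge2$ its first point satisfies

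$$h_{m-1}/6\le|u|\le2h_{m-1}/3,\qquad v\in\{V_m,\ V_m-\kappa h_{m-1}/2\}. \tag{21}$$

A stage has two parts. The first is absent when $m=1$.

*Contraction.* While $h_m<|u|<h_{m-1}$, we have $|u|\ge4h_m/3$ and $e=\kappa s/2$. Therefore

$$-0.65<\tfrac1{10}-\tfrac34\sigma\le X\le0.11.$$

By convexity $A(3|u|)\ge1/3$, so all displacements $t\ge3|u|$ are rejected.

The next two candidates are $t=3|u|/2$ and $t=3|u|/4$. They replace $u$ by $-u/2$ and $u/4$ respectively, both of absolute value at least $h_m/3$. Each decreases $v$ by $\kappa t/2$. This is a multiple of $\kappa h_m/2$, and it is at most $3\kappa/2$ times the decrease of $|u|$. By (21) and (19), both trial points satisfy

$$v\ge V_m-\tfrac32\kappa h_{m-1}>b_m \tag{22}$$

throughout the contraction. So both are $m$-regular and have $E=0$.

Since $h_m\le3|u|/4$,

$$G(u)-G(u/4)=s\big[\tfrac34|u|-\tfrac12(h_m-\tfrac14|u|)_+\big]\ge\tfrac12s|u|.$$

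Hence $A(3|u|/4)\le-2/3<X$, and one of the two candidates is accepted. After finitely many iterations we reach $|u|\in\{h_m/3,2h_m/3\}$.

*Oscillation.* Now $s=2^{-m}$ and $e=\kappa s$, so $0.4\le X\le0.41$. The slopes of $G$ give the following values of $A$.

| | $t=h_m/2$ | $t=h_m$ | $t=2h_m$ |
|---|---|---|---|
| $\lvert u\rvert=h_m/3$ | $-1/3$ | $1/3$ | $1$ |
| $\lvert u\rvert=2h_m/3$ | $-1$ | $-1/3$ | $1/2$ |

All displacements $t\ge2h_m$ are thus rejected. Within the stage we have $v\ge V_{m+1}+\kappa h_m/2$, so the trial points for $t=h_m$ and $t=h_m/2$ are $m$-regular. If the trial value $v-\kappa t$ is at least $V_{m+1}$, then by (18)

$$E(t)\le\frac{(e/2)(2\mu h_m)}{ts}\le0.035\,\frac{h_m}t.$$

If $v\ge V_{m+1}+\kappa h_m$, the displacement $t=h_m$ is therefore accepted. It interchanges the two values of $|u|$ and decreases $v$ by $\kappa h_m$. If $v=V_{m+1}+\kappa h_m/2$, then $t=h_m/2$ satisfies (20), so the accepted displacement is $h_m$ or $h_m/2$. In either case the stage ends after finitely many steps, at a point satisfying (21) with $m+1$ in place of $m$.

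By (19), that point satisfies $v>b_{m+1}$, as well as conditions (a) and (b) for $m+1$. It remains to check (c). Each step of stage $m$ decreases $v$ by $\kappa2^{-m}\gamma_k$. By (19) and (21), the stepsizes of the stage add up to at least

$$\Lambda_m-\tfrac14\ge\Lambda_m\log2.$$

Since $w_{k+1}=(1-\gamma_k)w_k$, the final value of $w$ is at most $2^{-\Lambda_m}\mu h_m=\mu h_{m+1}$. This completes the induction.

All accepted stepsizes are at most $\max_m2^mh_m=2h_1\le1/4$, and all longer trial steps violate (5). Hence the sequence does not depend on the choice of $\bar\gamma$ or $D$.

*Step 6: the rate.* Let $m\ge2$. By (19) and (22), the oscillation in stage $m$ decreases $v$ by at least $\kappa2^{-m}$, in steps of at most $\kappa h_m$. It therefore takes at least

$$2^{-m}/h_m=2^{\Lambda_{m-1}}\,2^{-m}/h_{m-1}\ge2^{\Lambda_{m-1}}$$

iterations. Consequently, for every $k$ in a stage $m\ge3$,

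$$\log_2k\ge\Lambda_{m-2},\qquad\Delta_k\ge\Phi(b_m)\ge\kappa2^{-m-1}(b_m-b_{m+1})\ge\kappa^24^{-m-1}\Lambda_{m+1}. \tag{23}$$

With $a_m=2^{-m}\Lambda_m$, this gives

$$\Delta_k\log_2k\ge\frac{\kappa^2}8\,a_{m-2}\,a_{m+1}. \tag{24}$$

Choose integers $m_i\ge3$, $i\ge1$, such that $m_{i+1}\ge m_i+4$ and $\varepsilon_k\le8^{-i}$ for $k\ge m_i-1$. Put $\omega_m=2^{-i}$ if $m\in\{m_i-2,m_i+1\}$, and $\omega_m=0$ otherwise. Take

$$\Lambda_m=3+\big\lceil2^m(m^{-3/2}+\omega_m)\big\rceil .$$

Then $\sum a_m<\infty$, as required in Step 1.

Every $k$ in stage $m_i$ satisfies $k\ge m_i-1$. For these $k$, (24) gives $\Delta_k\log_2k\ge\kappa^22^i\varepsilon_k/8$, which proves (16). For $k$ in an arbitrary stage $m\ge3$, (24) gives $\Delta_k\log_2k\ge\kappa^2(m+1)^{-3}/8$. Since $m=O(\log\log k)$ by (23), we obtain (17). ∎

## 5 Option (ii): failure at a single vertex

For continuously differentiable objectives, [5] obtains the same conclusion for options (i) and (ii). One singular point is enough to separate them.

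**Theorem 5.** *Let $\sigma\in(0,1)$ and $\bar\beta>0$. There are a circular cone $C\subset\mathbb R^3$ with vertex $0$, a finite coercive convex function $f$ differentiable on $\mathbb R^3\setminus\{0\}$, and a point $x^0\in\operatorname{int}C$, such that option (ii) with $D=C\setminus\{0\}$ converges to $0$, which is not a solution. All iterates lie in $\operatorname{int}C$, and every rejected step violates (6).*

**Proof.** By scaling $f$, we may assume $\bar\beta=1$. Fix a power of two $\theta\le1/2$ with $1-\theta\ge\sigma(1+\theta)$. For small $b>0$, define

$$Q(u,v,w)=\sqrt{(1+\theta)u^2+b^2v^2+(1-\theta)w^2},\qquad g=Q-2bv,$$

$$f=g+(v-1)_+^2,\qquad C=\big\{w\ge b^2\sqrt{u^2+v^2}\big\}.$$

The function $f$ is convex, coercive and differentiable off the origin. Since $(0,1,b^2)\in C$ and $f(0,1,b^2)<0=f(0)$, the origin is not a solution.

Let $v_0=-2b/(1-\theta-b^2)$ and $w_0=b$, and choose $u_0>0$ so that $Q(x^0)=1$. For small $b$ we have $x^0\in\operatorname{int}C$, and

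$$\sqrt{1+\theta}\,u_0=1-O(b^2),\qquad g(x^0)=1+O(b^2),$$

$$\nabla g(x^0)=\big((1+\theta)u_0,\ (1-\theta)v_0,\ (1-\theta)w_0\big).$$

We claim that the method generates

$$x^k=\theta^k\big((-1)^ku_0,v_0,w_0\big),\qquad\beta_k=\theta^k.$$

We have $f\ge g$, with equality near each $x^k$. The function $g$ is positively homogeneous and even in $u$. The map $P_C$ is positively homogeneous and commutes with the reflection $u\mapsto-u$. So it suffices to check, for $g$ at $x^0$, that the step $1$ satisfies (6) and that every step $\tau\ge2$ violates it.

The step $1$ leads to $x^0-\nabla g(x^0)=x^1\in\operatorname{int}C$. By Euler's identity,

$$\|\nabla g(x^0)\|^2\le(1+\theta)\langle\nabla g(x^0),x^0\rangle=(1+\theta)g(x^0).$$

Hence $g(x^0)-g(x^1)=(1-\theta)g(x^0)\ge\sigma\|\nabla g(x^0)\|^2$, which is (6).

For $\tau\ge2$, put

$$y=x^0-\tau\nabla g(x^0),\qquad y'=\big((1-\tau(1+\theta))u_0,0,0\big).$$

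Since $P_C$ is nonexpansive,

$$\|P_C(y)-y'\|\le\|y-y'\|+\operatorname{dist}(y',C)=O(b\tau),$$

uniformly in $\tau$. For small $b$, the function $g$ is Lipschitz with constant $2$, and therefore

$$g(P_C(y))\ge\tau\big(1+\theta-O(b)\big)-1\ge1+\theta>g(x^0).$$

As the quantity $\delta_k$ in (6) is always nonnegative, the step $\tau$ violates (6). ∎

The set $D=C\setminus\{0\}$ satisfies (7). By Theorem 1, option (i) solves this same problem from every starting point in $D$.

## 6 Final remarks

1. Armijo searches are usually regarded as more efficient than option (iii). On the examples of Section 4 the comparison is reversed. For a finite convex $f$, option (iii) with subgradients $g^k$ satisfies
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\alpha_k\Delta_k/\|g^k\|+\alpha_k^2 .$$
With $\alpha_k=(k+1)^{-2/3}$, this gives the familiar bound $\min_{j\le k}\Delta_j=O(k^{-1/3})$. On the problem of Theorem 3, option (iii) thus reaches accuracy $\varepsilon$ in $O(\varepsilon^{-3})$ iterations from all the starting points considered there. Option (i) needs $\exp(c/\sqrt\varepsilon)$ iterations from some of them.

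2. Theorem 4 also covers the safeguarded spectral choice of $\beta_k$ from [4], in the monotone form described in [5, Section 5], when $\beta_0=\tilde\beta=1$. Put
$$\pi_k=\langle x^{k+1}-x^k,\nabla f(x^{k+1})-\nabla f(x^k)\rangle.$$
The rule keeps $\beta_{k+1}=\beta_k$ if $\pi_k\le0$. Otherwise it projects $\|x^{k+1}-x^k\|^2/\pi_k$ onto $[\tilde\beta,\hat\beta]$. Along our sequence, $\pi_k$ is either zero or at least $\gamma_k\min\{s^2,e^2\}/2$. Since $e/s\in\{\kappa,\kappa/2\}$ and $w\le s$, the quotient is at most $\gamma_k\le2h_1$ times a constant depending only on $\sigma$. If $h_1$ is small enough, the rule returns $\beta_k=1$ for all $k$.

3. Our lower bounds concern specially chosen starting points, with constant $\beta_k$ or the spectral rule above. We make no claim about typical starting points, and we do not know whether another rule for choosing $\beta_k\in[\tilde\beta,\hat\beta]$ guarantees a polynomial rate under (11). We also leave open whether Theorem 2(i) holds for $\bar\gamma=1$, where one full step can land arbitrarily close to the boundary.
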